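# Selfish Agents in Locally Interdependent Multi-Agent MDPs: Tight Bounds on Decentralized Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Locally Interdependent Multi-Agent MDP, mobile agents interact at short range and communicate within a larger visibility radius. DeWeese and Qu showed that when the agents share one objective, stationary decentralized policies approach optimality exponentially fast in the visibility. We ask whether agents who care only about their own rewards would follow a decentralized policy. We determine the optimal worst-case gain from disobeying for three policy classes. For stationary policies, this gain does not vanish as the visibility grows, even for three agents on a line with symmetric rewards. With memory and public randomness, it is inversely proportional to the visibility. If each group can also issue private recommendations and check them afterwards, it decays exponentially, and we find its exact value. The last guarantee uses threats that the punishers may prefer not to carry out, and we prove that this is unavoidable.

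## 1 Introduction

Vehicles, drones and robots that share a space often belong to different owners. A protocol that coordinates them has to run on local information. It also has to be one that no participant wants to abandon, since nobody can be forced to follow it.

The Locally Interdependent Multi-Agent MDP of DeWeese and Qu (2024) addresses the first requirement. Agents move at bounded speed, affect each other's rewards within distance $\mathcal R$, and communicate within distance $\mathcal V>\mathcal R$. Agents in different communication groups therefore cannot interact for $c=\lfloor(\mathcal V-\mathcal R)/2\rfloor$ steps. With discount factor $\gamma$, this leads to decentralized policies whose loss is of order $\gamma^c$.

The model gives each agent its own reward, but its theory concerns only their sum. For selfish agents the delay of $c$ steps is a weaker protection. A distant agent may change what my neighbor wants to do in $c$ steps. That changes what I want to do one step earlier, and so on back to the present, and discounting need not weaken such a chain. This leads to the question:

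*How far must selfish agents see before they are willing to follow a decentralized policy?*

### 1.1 Contributions

We measure a policy by its *incentive gap*: the most that one agent can expect to gain by deviating from some time onward, over all times and initial states. Under full observability the gap can be made zero. We answer two questions.

*1) Do the stationary policies of the cooperative theory suffice?*

They do for two agents and do not for three. In one fixed three-agent instance, every stationary decentralized policy has a gap bounded away from zero, uniformly in $\mathcal V$ (Theorem 3.4). In the worst case, these policies improve on myopic play by at most an absolute constant factor.

*2) What restores the value of visibility?*

Memory and public randomness give a gap of order $1/c$ and no better (Theorems 3.2 and 3.5). These bounds match up to an absolute constant for all $\gamma$ and $c$. Adding checkable private recommendations inside each group gives order $\gamma^c$, with matching constants (Theorems 3.3 and 3.6). However, no decentralized policy of any kind has a vanishing gap after *every* history (Theorem 3.4).

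### 1.2 Related Work

Two lines of work are relevant.

The first concerns this model. DeWeese and Qu (2025) extend the exponential guarantee to policies with memory. DeWeese, Li and Qu (2026) apply the model to path finding, and Wang, Cao and Tang (2026) bound the loss from splitting the agents into fixed teams. All of these optimize a team objective. To our knowledge, incentives have not been studied in this model.

The second is the theory of stochastic games, where three areas are closest.

1) *Games on fixed networks.* Exponential locality of equilibria is known under a contraction condition (Neuman and Tuschmann, 2026), and localized learning is possible in Markov potential games (Zhou et al., 2023). Our upper bounds assume neither structure.

2) *Limited lookahead.* Playing finite-horizon equilibria in consecutive episodes is analyzed by Sayin (2023). Our Restart Policy localizes this idea and randomizes its phase. Receding-horizon play in linear-quadratic games behaves well when a Riccati iteration converges (Huang et al., 2025) and can fail otherwise (Salizzoni et al., 2026). Those results concern particular schemes, whereas our lower bounds cover all policies in a class. The known hardness of stationary equilibria (Daskalakis, Golowich and Zhang, 2023; Jin, Muthukumar and Sidford, 2023) is computational, and ours is informational.

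3) *Threats and backward induction.* Enforcing recommendations by revealing them afterwards and punishing at the minmax level is the method of Solan (2001) and Solan and Vieille (2002). We show that it can be run locally and that its error is then exactly optimal. Our stationary lower bound unravels like the centipede game of Rosenthal (1981). Our $1/c$ lower bound uses a game that copies a mixed strategy, in the spirit of Daskalakis, Goldberg and Papadimitriou (2009). What is needed here is that its errors only add along a chain, even when play depends on history.

## 2 Preliminaries

### 2.1 Locally Interdependent Multi-Agent MDP

There are $n$ agents. Agent $j$ has a countable state space and a finite action set. Its state $s_j$ consists of a position in a common metric space and an internal state, and $d(s_j,s_k)$ is the distance between positions. Agents transition independently according to $P_j(\cdot\mid s_j,a_j)$ and move at most distance $1$ per step. Agent $j$ receives
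$$r_j(s,a)=\sum_{k=1}^n\bar r_{j,k}(s_j,a_j,s_k,a_k),$$
where $\bar r_{j,k}=0$ if $d(s_j,s_k)>\mathcal R$. The term $\bar r_{j,j}$ is its independent reward. We assume $\sum_k|\bar r_{j,k}|\le\rho$ for all $j,s,a$, with $\rho>0$.

Each agent maximizes the sum of its own rewards, discounted by $\gamma\in(0,1)$. Agents are strategic about actions only. Sensing and relaying are truthful.

### 2.2 Group Decentralized Policies

Join two agents when their distance is at most $\mathcal V$. The connected components are the *groups*, and they form the partition $Z(s)$. To speak of deviations, we separate what an agent is told to do from what it does. Step $t$ runs as follows.

1. Everyone observes $t$ and a fresh public random signal. Its law has countable support and is chosen with the policy, and it is independent of the state and the past.
2. Each group $z\in Z(s(t))$ observes $s_z(t)$ and pools its members' memories, which are empty at time $0$.
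3. From this information the group draws a recommendation $\hat a_z$, independently of other groups. Member $j$ sees only $\hat a_j$ and chooses an action $a_j$. It *obeys* if $a_j=\hat a_j$.
4. Each member stores the group's information together with $\hat a_z$ and $a_z$.

A **mediated** policy is any rule for the draws in step 3. We distinguish two subclasses.

- A policy is **stationary** if the law of $\hat a_z$ depends only on $s_z(t)$. These are the group decentralized policies of DeWeese and Qu (2024).
- A policy is **unmediated** if the components of $\hat a_z$ are drawn independently and their laws never depend on past recommendations. Thus agents toss their own coins, but may react to all signals, states and actions known to their group.

### 2.3 Objectives

A *history* $h$ at time $t$ lists all states and signals up to time $t$, and all recommendations and actions before $t$. Let $V_j^\pi(h)$ be the expectation of $\sum_{u\ge t}\gamma^{u-t}r_j(s(u),a(u))$ when everyone obeys from $h$ on. Let $\bar V_j^\pi(h)$ be its supremum over strategies of $j$ when the others obey. Such a strategy may use the whole history and $j$'s current recommendation.

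Put $g_j^\pi=\bar V_j^\pi-V_j^\pi$. The *incentive gap* and the *perfect gap* are
$$\mathrm{Gap}(\pi)=\sup_{s,t,j}\ \mathbb E_{\pi|s}\big[g_j^\pi(h(t))\big],\qquad \mathrm{Gap}^+(\pi)=\sup_{h,j}\ g_j^\pi(h).$$
The expectation is over obedient play from the initial state $s$. The second supremum includes histories in which someone has disobeyed, so it measures the failure of subgame perfection.

As in the cooperative theory, one policy must work from every initial state. It must also work at every time $t$, since a guarantee at $t=0$ alone would allow arbitrary behavior after $c$ steps.

### 2.4 Properties

We always have $\mathrm{Gap}\le\mathrm{Gap}^+$. For stationary policies they are equal, because $g_j^\pi$ depends only on the current state and every state can be initial.

**Fact 2.1** (Federgruen, 1978). *A discounted stochastic game with finitely many players, countably many states, finite action sets and bounded rewards has a profile of stationary strategies that is a Nash equilibrium from every initial state.*

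Hence both gaps can be made zero under full observability. If every agent maximized the team reward $r=\sum_jr_j$, Theorem 3.3 of DeWeese and Qu (2024) would give a stationary policy with both gaps at most $2\gamma^{c+1}\sup|r|/(1-\gamma)$.

We will use $\mathcal R+2c\le\mathcal V<\mathcal R+2c+2$ and the notation
$$\varepsilon_0=\frac{\gamma\rho}{1-\gamma},\qquad \varepsilon_c=\frac{\gamma^{c+1}\rho}{1-\gamma},\qquad \Lambda=1+(1-\gamma)c .$$

For $\ell\ge1$ let $\mathcal R_\ell=\mathcal R+2(\ell-1)$. Let $N_j^\ell(s)$ be the set of agents within $\mathcal R_\ell$ of $j$. Define $Z^\ell(s)$ like $Z(s)$, with radius $\mathcal R_\ell$. For $\ell\le c+1$, the set $N_j^\ell(s)$ lies in the group of $j$, and $Z^\ell(s)$ refines $Z(s)$.

## 3 Main Results

We give one policy for each class, followed by three matching lower bounds. All statements hold for every $\gamma\in(0,1)$ and $\mathcal V>\mathcal R\ge0$. Appendix A contains the proofs, including the checks that the policies use only the stated information.

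### 3.1 Three Upper Bound Constructions

#### 3.1.1 Myopic Policy

Each block of $Z^1(s)$ plays a Nash equilibrium of the one-shot game with payoffs $r_j(s,\cdot)$. This policy is stationary and unmediated, and it makes no use of the margin $\mathcal V-\mathcal R$.

**Theorem 3.1.** *The Myopic Policy has $\mathrm{Gap}^+\le2\varepsilon_0$.*

#### 3.1.2 Restart Policy

Set $U_j^0=0$. For $\ell\ge1$, consider the one-shot game with payoffs
$$r_j(s,a)+\gamma\,\mathbb E[U_j^{\ell-1}(s')\mid s,a].$$
It splits over the blocks $z\in Z^\ell(s)$. In each block choose a Nash equilibrium as a function of $s_z$. Let $\nu^\ell(s)$ be the product of these equilibria and $U_j^\ell(s)$ its payoff to $j$.

The first public signal selects $\ell(0)$ uniformly from $\{1,\dots,c+1\}$. The counter $\ell(t)$ drops by one at each step and wraps from $1$ to $c+1$. The Restart Policy plays $\nu^{\ell(t)}(s(t))$. It is unmediated and remembers only the counter.

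**Theorem 3.2.** *The Restart Policy has $\mathrm{Gap}\le4\varepsilon_0/\Lambda$.*

#### 3.1.3 Deterrence Policy

Define the $\ell$-step minmax values by $v_j^0=0$ and
$$Q_j^\ell(s,a)=r_j(s,a)+\gamma\,\mathbb E[v_j^{\ell-1}(s')\mid s,a],\qquad v_j^\ell(s)=\min_{\mu}\max_{a_j}\ \mathbb E_{a_{-j}\sim\mu}\,Q_j^\ell(s,a).$$
Here $\mu$ ranges over joint distributions of the other agents' actions. These quantities involve only the agents in $N_j^\ell(s)$. Fix a minimizer $\mu_j^\ell(s)$ that depends only on those agents. For each group $z$, fix a correlated equilibrium $\eta_z(s_z)$ of the one-shot game with payoffs $Q_j^{c+1}(s,\cdot)$, $j\in z$.

At time $u$, group $z$ searches its memory for disobediences in the preceding $c$ steps. If it finds any, it selects the earliest, say by agent $j$ at time $t$, breaking ties by index.

- If there is none, or if $j\notin z$, the group recommends a draw from $\eta_z$.
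- Otherwise it sets $\ell=c+1-(u-t)$ and recommends a draw from $\mu_j^\ell$ to $N_j^\ell\setminus\{j\}$. The remaining members are recommended fixed actions.

Every ingredient is the solution of a linear program.

**Theorem 3.3.** *The Deterrence Policy has $g_j^\pi(h)\le2\varepsilon_c$ at every history without a disobedience. In particular, $\mathrm{Gap}\le2\varepsilon_c$.*

### 3.2 Lower Bounds

**Theorem 3.4.** *There is a deterministic three-agent instance on a line, with symmetric pair rewards and not depending on $\mathcal V$ or $\mathcal R$, in which every mediated policy has $\mathrm{Gap}^+\ge2^{-12}\varepsilon_0$. In particular, every stationary policy has $\mathrm{Gap}\ge2^{-12}\varepsilon_0$.*

**Theorem 3.5.** *There is a finite deterministic instance on a line in which every unmediated policy has $\mathrm{Gap}\ge\varepsilon_0/(48\Lambda)$.*

Theorem 3.5 allows unlimited memory, public randomness, and arbitrary punishments of observed actions, whether credible or not.

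**Theorem 3.6.** *For every integer $L\ge2$ there is a two-agent instance in which every mediated policy has $\mathrm{Gap}\ge2(1-1/L)\varepsilon_c$.*

In all three proofs, once the initial state is fixed, the profitable deviation uses only information held by the deviator's group.

### 3.3 Performance of Group Decentralized Policies

**Corollary 3.7.** *Fix $\gamma,\rho,\mathcal R,\mathcal V$. Take the infimum of the gap over a policy class, and then the supremum over instances. The result is as follows, with absolute constants in $\Theta(\cdot)$.*

| Class | Incentive gap | Perfect gap |
|---|---|---|
| Stationary | $\Theta\!\left(\dfrac{\gamma\rho}{1-\gamma}\right)$ | $\Theta\!\left(\dfrac{\gamma\rho}{1-\gamma}\right)$ |
| Unmediated | $\Theta\!\left(\dfrac{\gamma\rho}{(1-\gamma)(1+(1-\gamma)c)}\right)$ | $\Theta\!\left(\dfrac{\gamma\rho}{1-\gamma}\right)$ |
| Mediated | exactly $\dfrac{2\gamma^{c+1}\rho}{1-\gamma}$ | $\Theta\!\left(\dfrac{\gamma\rho}{1-\gamma}\right)$ |

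Stationary policies may use private recommendations but have no memory. Unmediated policies have memory but no checkable recommendations. Exponential decay requires both.

## 4 Proof Summary

The first lemma below makes the constructions local. The second explains why threats work when recommendations can be checked. The third explains why they fail when agents toss their own coins.

### 4.1 Step 1: Shrinking Radius Lemma

This is a one-step form of the Dependence Time Lemma of DeWeese and Qu (2024). Fix an agent $j$. Let $J^\ell(s)$ denote either $N_j^\ell(s)$ for all $\ell$, or the block of $Z^\ell(s)$ containing $j$ for all $\ell$. Call a function *$\ell$-local* if it depends only on the identities, states and actions of the agents in $J^\ell(s)$.

**Lemma 4.1.** *Let $f(s)$ be bounded and $(\ell-1)$-local, with $f=0$ if $\ell=1$. Then $r_j(s,a)+\gamma\,\mathbb E[f(s')\mid s,a]$ is $\ell$-local.*

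*Proof.* The reward $r_j$ involves only agents within $\mathcal R\le\mathcal R_\ell$ of $j$. Now let $\ell\ge2$. Distances change by at most $2$ per step, so any pair within $\mathcal R_{\ell-1}$ at $s'$ was within $\mathcal R_\ell$ at $s$. Hence $J^{\ell-1}(s')$ lies in $J^\ell(s)$ and can be found from the new states of $J^\ell(s)$ alone. The law of those states depends only on the same agents' current states and actions. ∎

### 4.2 Step 2: Security Lemma

Let $\eta(s)=\prod_{z\in Z(s)}\eta_z(s_z)$, and let $W_j(s)$ be the value to $j$ of playing $\eta$ forever. This value may depend strongly on distant agents. The Deterrence Policy needs only a local lower bound on it.

**Lemma 4.2.** $Q_j^{c+1}(s,a)\le r_j(s,a)+\gamma\,\mathbb E[W_j(s')\mid s,a]+\varepsilon_c$.

*Proof.* Let $(Tf)(s)=\mathbb E_{a\sim\eta(s)}\big[r_j(s,a)+\gamma\,\mathbb E[f(s')\mid s,a]\big]$. This is a monotone $\gamma$-contraction with fixed point $W_j$.

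In a correlated equilibrium, no fixed action does better than obeying. Taking $\mu$ to be the marginal of $\eta(s)$ on the other agents therefore gives $v_j^{c+1}\le Tv_j^c$.

The map $v_j^{\ell-1}\mapsto v_j^\ell$ is also a $\gamma$-contraction in the supremum norm, and $|v_j^1|\le\rho$. So $|v_j^{c+1}-v_j^c|\le\gamma^c\rho$, and $v_j^c\le Tv_j^c+\gamma^c\rho$. Iterating gives $v_j^c\le W_j+\gamma^c\rho/(1-\gamma)$. Substitute this into the definition of $Q_j^{c+1}$. ∎

### 4.3 Step 3: Forecasting Lemma

Consider the following game. A *forecaster* draws a sign $x\in\{\pm1\}$, and a *bettor* independently draws a sign $w$. Then a sign $x'$ is drawn from an arbitrary fixed conditional law given $(x,w)$. The forecaster receives $-wx$ and the bettor receives $w(x-x')$. Let $G_F$ and $G_B$ be the most that each can gain by changing its own distribution.

**Lemma 4.3.** $|\mathbb Ex'-\mathbb Ex|\le G_F+G_B$.

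*Proof.* Put $m=\mathbb Ex$ and $\omega=\mathbb Ew$. Let $y_w$ be the mean of $x'$ when the bettor plays $w$. Fix a sign $\sigma$ and let $p=\Pr(w=\sigma)=(1+\sigma\omega)/2$.

The bettor's payoff from playing $w$ is $w(m-y_w)$. Always playing $-\sigma$ gains
$$\sigma p\,(y_\sigma+y_{-\sigma}-2m).$$
The forecaster's payoff from a distribution with mean $y$ is $-\omega y$. Switching to mean $y_{-\sigma}$ gains $-\omega(y_{-\sigma}-m)$.

Since $\sigma p-\omega=\sigma(1-p)$, the two gains add up to
$$\sigma\big[p(y_\sigma-m)+(1-p)(y_{-\sigma}-m)\big]=\sigma(\mathbb Ex'-\mathbb Ex).$$
This holds for both signs $\sigma$. ∎

We will chain copies of this game, with $x'$ serving as the next forecast. Changing the mean forecast by any amount then costs a proportional amount of incentive, however the change is spread over time. A group that learns a distant fact has only about $c$ steps over which to spread it.

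## 5 Extensions

### 5.1 Two Agents

Three agents are necessary in Theorem 3.4.

**Theorem 5.1.** *Every two-agent instance has a stationary unmediated policy with $\mathrm{Gap}^+\le2\varepsilon_c$.*

By Theorem 3.6, the constant is optimal.

### 5.2 A Bounded Number of Agents

The instance in Theorem 3.5 uses more agents as $c$ grows. Exponential decay already fails with three.

**Theorem 5.2.** *For every integer $q\ge1$ there is an instance with $2q+1$ agents in which every unmediated policy has $\mathrm{Gap}\ge2^{-11}\varepsilon_0\,\Lambda^{-1-1/q}$.*

In particular, $O(1+\log\Lambda)$ agents suffice for the rate $\varepsilon_0/\Lambda$.

### 5.3 Nearly Cooperative Agents

Suppose agent $j$ maximizes $r_j+\alpha\sum_{k\ne j}r_k$. The cooperative theory is the case $\alpha=1$. Any amount of self-interest prevents the stationary gap from vanishing.

**Theorem 5.3.** *For every $\alpha\in[0,1)$ there is a three-agent instance in which, at every visibility, every stationary policy has $\mathrm{Gap}\ge2^{-12}(1-\alpha)\varepsilon_0$ for these objectives.*

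## 6 Conclusion and Future Works

For a team, exponential locality follows from bounded speed and discounting. For selfish agents it also depends on what a group can remember and verify. The optimal incentive gap is constant, inverse-linear or exponentially small in the visibility, according to the policy class.

Two questions remain open. For exactly $2q+1$ unmediated agents, our bounds place the decay exponent between $1$ and $1+1/q$ without determining it. Also, our policies control incentives and make no promise about welfare. It would be useful to know when a decentralized policy can approach the best equilibrium of the fully observable game.

## A Proofs

### A.1 The Myopic and Restart Policies

**Proof of Theorems 3.1 and 3.2.** Apply Lemma 4.1 with $J^\ell$ the block of $Z^\ell$ containing $j$. If $U_j^{\ell-1}$ is $(\ell-1)$-local for every $j$, then the payoffs defining $\nu^\ell$ are $\ell$-local. The game therefore splits over blocks, and choosing equilibria block by block makes $U_j^\ell$ $\ell$-local. By induction the construction is well defined. Groups can execute it because $Z^\ell$ refines $Z$ for $\ell\le c+1$.

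Suppose that from some history the other agents play $\nu^\ell,\nu^{\ell-1},\dots,\nu^1$. Given the history, agent $j$'s recommendation is independent of their actions. By backward induction, no strategy earns more than $U_j^\ell(s)$ in these $\ell$ steps, and obeying earns exactly that. The later rewards contribute at most $\gamma^\ell\rho/(1-\gamma)$ in absolute value. Hence
$$g_j^\pi(h)\le\frac{2\gamma^\ell\rho}{1-\gamma}.$$
Taking $\ell=1$ proves Theorem 3.1.

Under the Restart Policy, $\ell(t)$ is uniform at each time $t$. Using $\min\{1,1/y\}\le2/(1+y)$ for $y>0$,
$$\mathrm{Gap}\le\frac{2\rho}{1-\gamma}\cdot\frac1{c+1}\sum_{\ell=1}^{c+1}\gamma^\ell\le2\varepsilon_0\min\Big\{1,\frac1{(1-\gamma)(c+1)}\Big\}\le\frac{4\varepsilon_0}{\Lambda}.\qquad∎$$

### A.2 The Deterrence Policy

**Proof of Theorem 3.3.** By Lemma 4.1 and induction, $Q_j^\ell$ and $v_j^\ell$ depend only on the agents in $N_j^\ell(s)$. For $\ell\le c+1$ these agents lie in the group of $j$, so the policy is well defined.

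Fix a history without a disobedience and a strategy for $j$. Couple the resulting play with obedient play so that they agree until $j$ first disobeys. If it never does, the returns are equal.

Suppose it first disobeys at time $t$ in state $s$, playing $a_j$ instead of $\hat a_j$. Condition on the history up to $t$ and on $\hat a_j,a_j$. The other recommendations $\hat a_{-j}$ then have the conditional law of $\eta(s)$ given $\hat a_j$.

Let $t<u\le t+c$ and $\ell=c+1-(u-t)$. Every agent in $N_j^\ell(s(u))$ was within $\mathcal R_{c+1}\le\mathcal V$ of $j$ at time $t$, so it witnessed the disobedience. No earlier disobedience exists. Thus $j$ faces $\mu_j^c,\dots,\mu_j^1$ in the next $c$ steps, and its own fixed recommendations reveal nothing about these draws. By backward induction it earns at most $v_j^c(s(t+1))$ in those steps.

Its expected return from time $t$ is therefore at most
$$\begin{aligned}
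\mathbb E\big[Q_j^{c+1}(s,(a_j,\hat a_{-j}))\mid\hat a_j\big]+\varepsilon_c
&\le\mathbb E\big[Q_j^{c+1}(s,\hat a)\mid\hat a_j\big]+\varepsilon_c\\
&\le\mathbb E\big[r_j(s,\hat a)+\gamma W_j(s')\mid\hat a_j\big]+2\varepsilon_c,
\end{aligned}$$
where $s'\sim P(\cdot\mid s,\hat a)$. The first inequality is the correlated equilibrium condition, and the second is Lemma 4.2.

The last expectation is the return from obeying forever. Discounting back to the given history and averaging over the first disobedience proves the theorem. ∎

### A.3 The Stationary Lower Bound

**Proof of Theorem 3.4.** Two agents exchange favors while traveling toward a third, who either returns the last favor or does not.

*Construction.* Let $D$ be the least integer with $\delta:=\gamma^D\le1/16$. Then $\delta>\gamma/16$.

Positions are nonnegative integers. Agent 3 stays at $0$ and carries a fixed bit $b$. Agents 1 and 2 each carry a bit and have actions $\{0,1\}$. Whatever they do, they move one unit toward $0$ per step and then stop there.

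*Stage* $k\ge1$ consists of the positions $kD,\dots,(k-1)D+1$. Its *mover* is agent 1 if $k$ is odd and agent 2 if $k$ is even. At position $kD$ the mover's action overwrites its bit. All other actions have no effect on states or rewards.

Write $a$ for the mover's new bit and $p$ for the other traveler's bit. The nonzero rewards per step are as follows.

- During a stage, the mover has independent reward $-\frac\rho3(1+\delta)a$.
- During a stage, if the travelers are at the same position, both get the pair reward $\frac\rho3\big(a+\frac\delta2\mathbf 1\{a=p\}\big)$.
- When agent 1 is at $0$, agents 1 and 3 both get the pair reward $\frac\rho3(1-\delta)b$ times agent 1's bit.

The bound $\rho$ is respected. Pair rewards are symmetric and occur only at distance $0$.

We consider only states in which the travelers are together, and measure returns in units of $S=\frac\rho3\cdot\frac{1-\delta}{1-\gamma}$. Valued at its start, a stage pays
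$$\tfrac\delta2\mathbf 1\{a=p\}-\delta a\ \text{ to the mover},\qquad a+\tfrac\delta2\mathbf 1\{a=p\}\ \text{ to the other traveler}.$$
Valued on arrival, the stay at $0$ pays agent 1 its bit times $b$. All these payoffs lie in $[-\delta,1+\delta/2]$.

*Claim.* If $\mathrm{Gap}^+\le S\delta/64$, then at every history with the travelers at position $kD$, $k\ge1$, the mover is recommended $bp$ with probability at least $7/8$.

We use induction on $k$. Fix such a history and a value of the joint recommendation. If the mover plays $a$ and obeys afterwards, its return is
$$F(a)=\tfrac\delta2\mathbf 1\{a=p\}-\delta a+\delta\,\beta(a)+e(a).$$
For $k=1$ we have $\beta(a)=ba$ and $e=0$. For $k>1$, $\beta(a)$ is the probability that the next mover plays $1$. That mover faces the bit $a$, so $|\beta(a)-ba|\le1/8$ by induction. The term $e(a)$ collects the next stage's matching bonus and all later payoffs. Hence
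$$|e(1)-e(0)|\le\frac{\delta^2}2+\frac{\delta^2(1+3\delta/2)}{1-\delta}\le2\delta^2\le\frac\delta8 .$$

Now replace $\beta(a)$ by $ba$ and drop $e$. This leaves $\frac\delta2\mathbf 1\{a=p\}-\delta(1-b)a$, which is maximized at $a=bp$ with margin at least $\delta/2$. Therefore
$$F(bp)-F(1-bp)\ge\frac\delta2-\frac\delta4-\frac\delta8=\frac\delta8 .$$
By playing $bp$ regardless of its recommendation, the mover gains at least $S\delta/8$ times the probability that the recommendation differs from $bp$. That probability is thus at most $1/8$, which proves the claim.

*Conclusion.* Start the travelers at a position $kD>\mathcal V$ with $p=1$, and fix the first public signal. Agent 3 is outside their group, so the law of the recommendation does not depend on $b$. The claim would make it equal to $b$ with probability at least $7/8$ for both values of $b$, which is impossible. Hence
$$\mathrm{Gap}^+>\frac{S\delta}{64}=\frac{\rho\,\delta(1-\delta)}{192(1-\gamma)}>\frac{15}{192\cdot256}\,\varepsilon_0>2^{-12}\varepsilon_0.\qquad∎$$

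### A.4 The Unmediated Lower Bounds

*Construction.* Fix integers $D,q\ge1$. Put $\delta=\gamma^D$ and $K=\lfloor c/D\rfloor$.

A *convoy* consists of forecasters $\mathsf F_0,\dots,\mathsf F_{q-1}$ and bettors $\mathsf B_0,\dots,\mathsf B_{q-1}$, with indices read modulo $q$. It starts at $0$ on the real line and moves right at unit speed until it stops at $c+1$. A *beacon* has a single action and carries a fixed sign $b$. It starts at $\mathcal R+2c+2$ and moves left at unit speed until it stops at $\mathcal R+c+1$. The convoy and beacon start more than $\mathcal V$ apart, and are within $\mathcal R$ from time $c+1$ on.

Convoy agents have actions $\{\pm1\}$. Call the action of $\mathsf F_k$ at time $kD$ the forecast $x_k$, for $0\le k\le K$. Call the action of $\mathsf B_k$ at that time the bet $w_k$, for $k<K$. Each convoy agent stores its own forecasts or bets, together with a clock that stops at $(K+2)D$.

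*Window* $k$ consists of the times $(k+1)D,\dots,(k+2)D-1$. The nonzero rewards per step are as follows.

- In window $k<K$, $\mathsf F_k$ gets $-\frac\rho2w_kx_k$ and $\mathsf B_k$ gets $\frac\rho2w_kx_k-\frac\rho2w_kx_{k+1}$.
- In window $K$, $\mathsf F_K$ gets $\frac\rho2bx_K$.

Each product is a pair reward, because $x_{k+1}$ is chosen at the first step of window $k$ and $(K+1)D\ge c+1$. Set rewards to zero at pairs of states that do not arise in this description. The bound $\rho$ is then respected.

Let
$$S=\frac{\rho\,\delta(1-\delta)}{2(1-\gamma)},$$
the value at time $kD$ of receiving $\rho/2$ throughout window $k$. Let $\theta=0$ if $q>K$, and $\theta=2\rho\delta^{q+1}/(1-\gamma)$ otherwise.

**Lemma A.1.** *In this instance, every unmediated policy has $\mathrm{Gap}\ge\dfrac S{2K+1}-\theta$.*

*Proof.* Write $\varepsilon=\mathrm{Gap}(\pi)$. The law of $x_0$ does not depend on $b$, so we may choose $b$ with $b\,\mathbb Ex_0\le0$. All expectations below refer to obedient play with this $b$.

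Consider a deviation by $\mathsf F_k$ or $\mathsf B_k$ at time $kD$ only. It does not change the deviator's expected rewards in windows before $k$. Indeed, the only such reward that depends on an action at time $kD$ is the bettor's in window $k-1$. That reward depends on $x_k$, which no bettor can influence at that time.

The deviator's next window after $k$, if there is one, starts at time $(k+q+1)D$. So outside window $k$, the deviation changes its return by at most $\theta$.

Fix $k<K$ and a history $h$ at time $kD$. The policy is unmediated, so $x_k$ and $w_k$ are independent given $h$. The law of $x_{k+1}$ given $(h,x_k,w_k)$ is also the same whether or not those actions were recommended. Thus window $k$ is the game of Lemma 4.3 with payoffs multiplied by $S$, and
$$S\,\big|\mathbb E[x_{k+1}-x_k\mid h]\big|\le g^\pi_{\mathsf F_k}(h)+g^\pi_{\mathsf B_k}(h)+2\theta .$$
Taking expectations gives $S\,b\,(\mathbb Ex_{k+1}-\mathbb Ex_k)\le2(\varepsilon+\theta)$.

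The last forecaster can deviate to $x_K=b$, so $S(1-b\,\mathbb Ex_K)\le\varepsilon$. Adding all these inequalities,
$$S\le S(1-b\,\mathbb Ex_0)\le(2K+1)(\varepsilon+\theta).\qquad∎$$

In both applications below, $D\ge\frac1{2(1-\gamma)}$. This implies $2K+1\le1+4(1-\gamma)c\le4\Lambda$.

**Proof of Theorem 3.5.** Take $D=\big\lceil\frac1{2(1-\gamma)}\big\rceil$ and $q=K+1$, so that $\theta=0$. Bernoulli's inequality gives $\gamma^{D-1}\ge1/2$, hence $\delta\ge\gamma/2$. Also $1-\delta\ge1-e^{-1/2}>1/3$. Therefore $S\ge\varepsilon_0/12$, and Lemma A.1 gives $\mathrm{Gap}\ge\varepsilon_0/(48\Lambda)$. ∎

**Proof of Theorem 5.2.** Put $\lambda=\frac12(32\Lambda)^{-1/q}$, and let $D$ be the least integer with $\gamma^D\le\lambda$. Then $\gamma\lambda<\delta\le1/2$, and Bernoulli's inequality gives $D\ge\frac1{2(1-\gamma)}$. Moreover,
$$\frac\theta S\le\frac{4\delta^q}{1-\delta}\le8\lambda^q\le\frac1{8\Lambda}.$$
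Lemma A.1 gives $\mathrm{Gap}\ge S/(8\Lambda)$. Finally, $S\ge\varepsilon_0\lambda/4\ge2^{-8}\varepsilon_0\Lambda^{-1/q}$. ∎

### A.5 The Mediated Lower Bound

**Proof of Theorem 3.6.** Use the motion of Appendix A.4 with a convoy of one agent. The beacon carries a label $b\in\{1,\dots,L\}$. The convoy agent's first action is a guess of $b$, which it stores. Once both have stopped, it receives $\rho$ per step if the guess is right and $-\rho$ if it is wrong. All other rewards are zero.

The law of the first recommendation does not depend on $b$. So for some $b$ it is wrong with probability at least $1-1/L$. From that initial state, guessing $b$ gains at least $(1-1/L)\cdot2\gamma^{c+1}\rho/(1-\gamma)$. ∎

### A.6 The Remaining Extensions

**Proof of Theorem 5.1.** Let $V_j^{\rm solo}(s_j)$ be the optimal value for the reward $\bar r_{j,j}$ alone, and fix a deterministic stationary policy attaining it. Call a state *far* if $d(s_1,s_2)>\mathcal V$.

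Restrict the game so that, at far states, each agent must take its solo action. By Fact 2.1 the restricted game has a stationary equilibrium $\pi$. It is group decentralized, because at every other state the two agents form one group.

Now let $j$ deviate without restriction, and put $G=\sup_sg_j^\pi(s)$. From a far state, pair rewards vanish at times $0,\dots,c$, whatever the agents do. Hence $\bar V_j^\pi(s)\le V_j^{\rm solo}(s_j)+\varepsilon_c$. Playing the solo policy forever is allowed in the restricted game, so $V_j^\pi(s)\ge V_j^{\rm solo}(s_j)-\varepsilon_c$. Thus $g_j^\pi(s)\le2\varepsilon_c$ at far states.

At any other state, both $V_j^\pi$ and $\bar V_j^\pi$ satisfy the unrestricted Bellman optimality equation against the other agent's strategy. Subtracting gives $g_j^\pi(s)\le\gamma G$. Therefore $G\le\max\{2\varepsilon_c,\gamma G\}$, and $G\le2\varepsilon_c$. ∎

**Proof of Theorem 5.3.** Modify the instance of Appendix A.3. Let $f_1,f_2$ be the travelers' total rewards per step while they are together in a stage. Remove the independent rewards, and at those states set
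$$\bar r_{1,2}=\frac{f_1-\alpha f_2}{1+\alpha},\qquad \bar r_{2,1}=\frac{f_2-\alpha f_1}{1+\alpha}.$$
Keep $\bar r_{1,3}$ and set $\bar r_{3,1}=-\bar r_{1,3}$. The bound $\rho$ still holds.

Whenever the travelers are together, the objective $r_j+\alpha\sum_{k\ne j}r_k$ of traveler $j$ equals $1-\alpha$ times its former reward. The proof of Theorem 3.4 uses only these states and these two agents' incentives. It therefore applies with $S$ replaced by $(1-\alpha)S$. ∎
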